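# ET-DMGING WITH SMALL TRIGGERING THRESHOLDS: THE EXACT ORDER OF ACCELERATION UNDER UNEQUAL LOCAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

This paper determines how much momentum can accelerate the event-triggered distributed momentum-gradient tracking algorithm (ET-DMGing) of Wang, Tan and Nan. The network is a fixed connected undirected graph with $n\ge2$ agents, all using the same constant parameters. The local objectives are $\mu$-strongly convex in arbitrary dimension, with condition-number bounds $\kappa_1\ge\dots\ge\kappa_n\ge2$. A rate is required to hold for all sufficiently small triggering thresholds, zero included. We prove that the best worst-case linear rate is $1-1/\tau^*$, where, up to factors depending only on the graph,

$$\tau^*\asymp\kappa_n+\kappa_1^{3/5}+\min\{\kappa_2^{3/4},\ \kappa_1^{2/5}\kappa_2^{3/10}\}.$$

Firstly, we design parameters that attain this order. Secondly, we show that no parameters do better, by constructing objectives on which the algorithm is slow or fails to converge. Finally, if $m$ agents have condition-number bound $\kappa$ and the others have bound $2$, the order is $\kappa^{3/5}$ for $m=1$, $\kappa^{7/10}$ for $2\le m<n$, and $\kappa$ for $m=n$. Thus one well-conditioned agent lifts the known non-acceleration barrier for heavy-ball momentum, although Nesterov's order $\kappa^{1/2}$ is never reached.

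Keywords: gradient tracking, momentum method, event-triggered mechanism, lower bounds, distributed optimization

Classification: 68W15, 90C25, 93D05

## 1. INTRODUCTION

Gradient tracking algorithms such as DIGing [11] minimize a sum of local objectives over a network at a linear rate with a fixed step size. We write such a rate as $1-1/\tau$ and call $\tau$ the time constant. For DIGing, $\tau$ grows at least linearly with the condition number; exact worst-case rates under a common smoothness constant are reported in [16]. Nesterov extrapolation reduces this dependence to a square root [9].

A simpler device is heavy-ball momentum. Xin and Khan [18] combined it with gradient tracking, proved linear convergence, and observed acceleration numerically. Momentum tracking [7, 14] tracks an exponential average of the gradients. Wang, Tan and Nan [17] joined this idea to the event-triggered scheme of [4] and obtained ET-DMGing. Their analysis allows each agent its own smoothness constant. However, the proof of their Theorem 4.3 keeps the step size below the reciprocal of the average constant, so the time constant it certifies is at least of order $\kappa_1/n$.

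There is a good reason to expect nothing better. When all agents have the same objective and starting point, ET-DMGing is the heavy-ball method, which Goujaud, Taylor and Dieuleveut [5] proved does not accelerate on smooth strongly convex functions. Recent work extends this result to dimension one [2], finds the optimal constant [6], and describes the obstruction through phase conditions and multi-frequency orbits [12, 13].

On the other hand, agents with different smoothness constants cannot all hold the same ill-conditioned objective. Chen, Wang and Wang [1] found that such differences can make a decentralized method with agent-specific step sizes faster than centralized gradient descent. This suggests asking whether they change the order of convergence of ET-DMGing, whose parameters are common to all agents.

We answer this question for fixed graphs, arbitrary dimension, and rates valid for all small thresholds including zero. The contributions are the following.

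(1) We give explicit parameters with time constant of order $\kappa_n+\kappa_1^{3/5}+\min\{\kappa_2^{3/4},\kappa_1^{2/5}\kappa_2^{3/10}\}$. To our knowledge, this is the first guarantee for momentum tracking on general smooth strongly convex objectives that can be $o(\kappa_1)$ on a fixed network.

(2) We prove a matching lower bound for every step size, momentum coefficient and consensus gain. It holds on every connected graph, for every placement of the constants $\kappa_i$, and from the initialization used in [17]. In particular, the exponent of $\kappa_1$ is never below $3/5$.

(3) We obtain the mixed term, and with it the exponent $7/10$, from two matching constructions: a noncausal multiplier and a periodic orbit with two frequency bands.

Section 2 formulates the problem, and Section 3 designs the parameters. Section 4 proves both bounds. Section 5 gives examples, and Section 6 concludes.

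## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Notations description

The vector of ones is $\mathbf 1_n$, the coordinate vectors are $\mathbf e_i$, and the imaginary unit is $\jmath$. Norms are Euclidean, $P^*$ is the conjugate transpose of $P$, and $\mathbb C$ is identified with $\mathbb R^2$. Matrices of size $n\times n$ act on stacked agent variables coordinate by coordinate.

The letters $c,C$ denote positive constants that depend only on the graph and may change between occurrences. The same holds for the constants in $O(\cdot)$ and $\asymp$. In an expression written as a real part plus $\jmath$ times an imaginary part, the $O$-terms are real.

### 2.2. Network model

Let $G$ be an undirected graph on $n\ge2$ agents, with neighbor sets $\mathcal N_i$, Laplacian $L$ and maximum degree $\hat d$. For a consensus gain $0<h<1/\hat d$, put $W=I-hL$. The letter $\lambda$ ranges over the distinct eigenvalues of $hL$, which lie in $[0,2)$, and $\Pi_\lambda$ is the corresponding orthogonal projection.

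**Assumption 2.1.** (Connectivity) The graph $G$ is connected.

Consequently $\Pi_0=\frac1n\mathbf 1_n\mathbf 1_n^T$, and $\lambda\asymp h$ whenever $\lambda>0$.

### 2.3. Distributed optimization

The agents seek the solution $x^*$ of

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

**Assumption 2.2.** (Smoothness and Strong Convexity) Each $f_i$ is $\mu$-strongly convex and has an $l_i$-Lipschitz gradient. The agents are numbered so that $\kappa_i=l_i/\mu$ satisfy $\kappa_1\ge\dots\ge\kappa_n\ge2$.

Both assumptions hold throughout. We write $\kappa_i'=\kappa_i-1\in[\kappa_i/2,\kappa_i]$.

### 2.4. ET-DMGing algorithm

Let $\tilde x_i(k),\tilde y_i(k)$ be the values most recently broadcast by agent $i$, and let $\nabla f(x)$ stack the local gradients. The algorithm of [17] is

$$x(k+1)=x(k)-hL\tilde x(k)-\alpha y(k),\tag{2}$$
$$g(k+1)=(1-\beta)g(k)+\beta\nabla f(x(k+1)),\tag{3}$$
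$$y(k+1)=y(k)-hL\tilde y(k)+g(k+1)-g(k),\tag{4}$$

with $y(0)=g(0)=\beta\nabla f(x(0))$, $\alpha>0$ and $0<\beta\le1$. The value $\beta=1$ switches momentum off.

Every agent broadcasts at $k=0$. At $k\ge1$, agent $i$ broadcasts $x_i(k),y_i(k)$ exactly when

$$\|\tilde x_i-x_i(k)\|^2+\|\tilde y_i-y_i(k)\|^2\ge h\sum_{j\in\mathcal N_i}\big(\gamma_1\|\tilde x_j-\tilde x_i\|^2+\gamma_2\|\tilde y_j-\tilde y_i\|^2\big),\tag{5}$$

where the broadcast values are those of time $k-1$.

Put $e=(\tilde x-x,\tilde y-y)$ and $\xi=(x-\mathbf 1_nx^*,y)$. An agent that broadcasts has zero error, and any other agent violates (5). Summing over agents gives, for $\gamma_1,\gamma_2\le\bar\gamma$,

$$e(0)=0,\qquad\|e(k)\|\le2\sqrt{\bar\gamma}\,\big(\|\xi(k-1)\|+\|e(k-1)\|\big).\tag{6}$$

### 2.5. Worst-case time constant

**Definition 2.3.** A tuning $(\alpha,\beta,h)$ *attains* $\tau>1$ if there is $\bar\gamma>0$ such that

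$$\sup_k\,(1-1/\tau)^{-k}\|x(k)-\mathbf 1_nx^*\|<\infty$$

for all $\gamma_1,\gamma_2\in[0,\bar\gamma]$, all dimensions $d$, all objectives satisfying Assumption 2.2, and all $x(0)$. The infimum of the values attained by some tuning is denoted by $\tau^*$.

**Remark 2.4.** Suppose a rate holds for all small positive thresholds, with a prefactor that stays bounded as they tend to zero. Then it also holds at zero, since (6) makes each $e(k)$ vanish in the limit. Our lower bound therefore covers such guarantees as well. It does not concern rates that rely on large thresholds.

## 3. PARAMETER DESIGN FOR ET-DMGING

Write $v=\alpha\mu$ and $b=1-\beta$, and let $A$ be a large constant depending only on $G$. We use tunings with

$$h\le A^{-4},\qquad v\kappa_n\le\frac1A,\qquad v^2\kappa_2\le\frac{h^2}A,\qquad v\beta\kappa_1\le\frac hA,\tag{7}$$

in one of two regimes:

$$\text{(I)}\ \ v=Ah^3,\ \beta=A^2h^3;\qquad\qquad\text{(II)}\ \ v\le Ah^3,\ \beta=A^2h^{5/2}.\tag{8}$$

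In both regimes $Av\le\beta\le h^2$.

Let $\tau_0=\max\{\kappa_n,\kappa_1^{2/5}\kappa_2^{3/10}\}$. If $\tau_0\ge\kappa_2^{3/4}$, use regime (I) with

$$h=A^{-4}\min\{\kappa_n^{-1/3},\kappa_1^{-1/5},\kappa_2^{-1/4}\}.\tag{9}$$

If $\tau_0<\kappa_2^{3/4}$, use regime (II) with

$$h=A^{-4}\sqrt{\kappa_2}/\tau_0,\qquad v=A^{-12}/\tau_0.\tag{10}$$

Substitution verifies (7) and (8). For (10), one uses $\kappa_2\le\tau_0^2\le\kappa_2^{3/2}$ and $\kappa_1\kappa_2^{3/4}\le\tau_0^{5/2}$.

**Remark 3.1.** The motivation is as follows. Large steps make the heavy-ball method oscillate. Agent $n$ cannot produce large gradient variations, so a strong oscillation must contain disagreement. The consensus terms damp that disagreement at frequencies between $h^{3/2}$ and $h^{1/2}$, and the remaining conditions control the other frequencies.

To obtain a compact form, put $\hat x=x-\mathbf 1_nx^*$ and

$$p_i=\frac{\nabla f_i(x_i)-\nabla f_i(x^*)}\mu-\hat x_i,\qquad q_i=\hat x_i-\frac{p_i}{\kappa_i'}.\tag{11}$$

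Assumption 2.2 says exactly that $p_i=\nabla\psi_i(\hat x_i)$ for a convex $\psi_i$ with $\kappa_i'$-Lipschitz gradient and $\nabla\psi_i(0)=0$.

Regard $p$ as an input. For $e=0$, substituting $\hat x(k)=z^kX$ and $p(k)=z^kP$ in (2)–(4) gives

$$(z-b)(zI-W)^2X=-v\beta z(z-1)(X+P).\tag{12}$$

A *mode* is a solution $(z,X,P)$ of (12) with $z\in\mathbb C\setminus\{0,1\}$, $X,P\in\mathbb C^n$ and $X\ne0$. Define

$$\Delta_\lambda(z)=-\frac{(z-b)(z-1+\lambda)^2}{z(z-1)}-v\beta,\qquad T(z)=\sum_\lambda\frac{\Pi_\lambda}{\Delta_\lambda(z)}-\operatorname{diag}\Big(\frac1{v\beta\kappa_i'}\Big).\tag{13}$$

If no $\Delta_\lambda(z)$ vanishes, every $P\ne0$ determines a mode with $X=v\beta\sum_\lambda\Pi_\lambda P/\Delta_\lambda$. The transfer matrix from $p$ to $q$ is $v\beta T$.

## 4. THEORETICAL ANALYSIS

Lemmas 4.1–4.3 give the upper bound. Lemma 4.4 turns modes into actual runs of the algorithm, and its three corollaries restrict every tuning. Theorem 4.5 combines these results.

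**Lemma 4.1.** (Interpolation) (cf. Taylor, Hendrickx and Glineur [15]) Let $\kappa'>0$, let $(x_k,p_k)$ be any family of pairs in $\mathbb R^d\times\mathbb R^d$, and put $q_k=x_k-p_k/\kappa'$. A convex $\psi$ with $\kappa'$-Lipschitz gradient and $\nabla\psi(x_k)=p_k$ exists if and only if there are numbers $V_k$ with

$$Q_{jk}:=V_j-V_k-\langle p_k,q_j-q_k\rangle\ge0\quad\text{for all }j,k.\tag{14}$$

*Proof.* Given $\psi$, take $V_k=\psi(x_k)-\|p_k\|^2/(2\kappa')$. Then (14) is the standard inequality

$$\psi(x_j)\ge\psi(x_k)+\langle p_k,x_j-x_k\rangle+\|p_j-p_k\|^2/(2\kappa').$$

Conversely, $\varphi(q)=\sup_k\{V_k+\langle p_k,q-q_k\rangle\}$ is closed, proper and convex, with $p_k\in\partial\varphi(q_k)$. Its Moreau envelope $\psi(x)=\min_q\{\varphi(q)+\frac{\kappa'}2\|x-q\|^2\}$ has the required properties. □

The next lemma is a weighted Zames–Falb criterion [19, 8, 3], proved by the homotopy argument of [10]. We include the proof in order to cover the trigger.

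**Lemma 4.2.** (Multiplier Criterion) Let $0<\rho<1$, and suppose that all roots of

$$\chi_0=(z-1)(z-b)+v\beta z,\qquad\chi_\lambda=(z-b)(z-1+\lambda)^2+v\beta z(z-1)\quad(\lambda>0)$$

lie in $|z|<\rho$. Let $M(\zeta)=m_0-\sum_{t\ne0}m_t\zeta^t$, where $m_t\ge0$ and $\sum_{t\ne0}m_t\rho^{-|t|}\le m_0$. If

$$\operatorname{Re}\big[M(\zeta)P^*T(\rho\zeta)P\big]<0\quad\text{for all }|\zeta|=1,\ P\ne0,\tag{15}$$

then the tuning attains $1/(1-\rho)$.

*Proof.* Write $\|s\|_K^2=\sum_{k=0}^K\rho^{-2k}\|s(k)\|^2$ for $K\le\infty$. In this proof, $B$ and $B'$ may depend on the tuning, $\mu$ and the $l_i$, but not on $d$ or the objectives.

The vector $(\hat x,\ y,\ g-\nabla f(\mathbf 1_nx^*))$ obeys a linear system with inputs $p$ and $e$. It stays in the subspace where its last two components have the same average. The eigenvalues on that subspace are the roots of the $\chi_\lambda$, so the system has finite gain in the weighted norm. Thus $\hat x=\mathcal Gp+o$, where $\mathcal G$ is bounded and strictly causal, and $o$ is the response to $e$ and the initial data.

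For $\theta\in[0,1]$ and arbitrary $o$, consider $\hat x=\mathcal Gp+o$ with $p_i=\theta\nabla\psi_i(\hat x_i)$. Suppose first that $\hat x$ and $o$ have finite norm. Apply Lemma 4.1 to each agent's trajectory together with the origin, normalize $V=0$ at the origin, and sum over agents. This gives

$$V_k\ge0,\qquad V_k^*:=\langle p(k),q(k)\rangle-V_k\ge0,\qquad\langle p(k),q(j)\rangle\le V_k^*+V_j.$$

Put $\check p(k)=\rho^{-k}p(k)$ and $\check q(k)=\rho^{-k}q(k)$, extended by zero to $k<0$. It follows that

$$\sum_k\langle\check p(k),\check q(k+t)\rangle\le\rho^{-|t|}\sum_k\rho^{-2k}(V_k^*+V_k)=\rho^{-|t|}\sum_k\langle\check p(k),\check q(k)\rangle.$$

Hence $\sum_k\langle\check p(k),\,m_0\check q(k)-\sum_{t\neq0}m_t\check q(k+t)\rangle\ge0$. Since $q=v\beta Tp+o$, Parseval's identity and (15) bound $\|p\|_\infty$ by a multiple of $\|o\|_\infty$. Therefore $\|\hat x\|_\infty\le B\|o\|_\infty$, with $B$ independent of $\theta$.

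Call $\theta$ good if every $o$ of finite norm gives $\hat x$ of finite norm. For good $\theta$, causality yields $\|\hat x\|_K\le B\|o\|_K$ for all $o$ and $K$. Let $\theta'\in[0,1]$ satisfy $|\theta'-\theta|\le1/(2B\|\mathcal G\|\kappa_1)$. Moving $(\theta'-\theta)\mathcal G\nabla\psi(\hat x)$ into $o$ gives $\|\hat x\|_K\le2B\|o\|_K$ for the system with $\theta'$, so $\theta'$ is good. Since $0$ is good, so is $1$.

Consequently $\|\xi\|_K\le B'(R+\|e\|_K)$, where $R$ depends only on the initial data. By (6), $\|e\|_K\le2\sqrt{\bar\gamma}\rho^{-1}(\|\xi\|_K+\|e\|_K)$. For small $\bar\gamma$, these two inequalities bound $\|\xi\|_K$ uniformly in $K$. □

**Lemma 4.3.** If $A$ is large enough, depending only on $G$, every tuning satisfying (7) and (8) attains $A/v$.

*Proof.* The constants $c,C$ in this proof do not depend on $A$. Put

$$r=v/A,\qquad\rho=1-r,\qquad\tilde b=b/\rho,\qquad a=1-Ah^2.$$

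Let $\eta=0$ in regime (I) and $\eta=Ah^3$ in regime (II). Then $a\le\tilde b$, $1-\tilde b/\rho\ge\beta/2$ and $v,\eta\le\beta/A$.

*Step 1: the multiplier.* For $\zeta=e^{\jmath\omega}$ define

$$N=1-\frac v{\zeta-\tilde b}-\frac{\beta^2}{16|\zeta-\tilde b|^2}+\frac{\eta\zeta}{1-a\zeta},\qquad M=(1-\tilde b/\zeta)N.\tag{16}$$

Expansion gives $m_0=1-\beta^2/16-\eta\tilde b$, $m_{-1}=\tilde b+v$, $m_t=0$ for $t<-1$, and

$$m_t=\frac{\beta^2}{16}\tilde b^{\,t}-\eta(1-a\tilde b)a^{t-1}\qquad(t\ge1).$$

These are nonnegative, because $\eta(1-a\tilde b)\le2\beta^2/A^2$. Moreover,

$$m_0-\sum_{t\ne0}m_t\rho^{-|t|}\ge1-\eta-\frac{\tilde b+v}\rho-\frac{\beta^2}{16(1-\tilde b/\rho)}\ge\frac\beta2-\eta-2v-\frac\beta8\ge\frac\beta4.$$

*Step 2: estimates on the circle.* By symmetry, take $0\le\omega\le\pi$. Write $z=\rho\zeta$, $s=z-1$, $w=|s|$ and $u=\operatorname{Im}s\ge0$. Then

$$w^2=r^2+2\rho(1-\cos\omega),\qquad-w^2/2-r\le\operatorname{Re}s\le0.$$

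For $2r\le t\le1/2$ we have $|s+t|^2=(t-r)^2+2\rho(1-t)(1-\cos\omega)\asymp(w+t)^2$. Likewise $|\zeta-a|\asymp w+Ah^2$. Step 1 now gives

$$\operatorname{Re}M\ge\beta/4+\tilde b(1-\cos\omega)\ge c(\beta+w^2),\qquad|N-1|\le\tfrac12,$$

$$\operatorname{Im}N\asymp\frac{vu}{(w+\beta)^2}+\frac{\eta u}{(w+Ah^2)^2}\le\frac vw+\frac w{Ah}.$$

Put $F=v\beta z/(z-b)$. Then $|F|\le2v$, and

$$\operatorname{Re}F=\frac{v\beta}2\Big(1+\frac{\rho^2-b^2}{|z-b|^2}\Big)\ge\frac{cv\beta^2}{(w+\beta)^2},\qquad\operatorname{Im}F=-\frac{v\beta bu}{|z-b|^2}\ge-\frac u2.$$

Let $E_\lambda=(s+\lambda)^2/s+F$, so that $\Delta_\lambda=-(1-b/z)E_\lambda$. With $\Phi_\lambda=\operatorname{Re}(N/E_\lambda)$, condition (15) becomes

$$\mathcal Q:=\sum_\lambda\Phi_\lambda\|\Pi_\lambda P\|^2+\operatorname{Re}M\sum_i\frac{|P_i|^2}{v\beta\kappa_i'}>0.\tag{17}$$

*Step 3: the roots.* For $\lambda>0$, the quantity $|s+\lambda|^2/w\asymp(w+h)^2/w$ is at least $ch$ and so exceeds $2|F|$. Hence $|E_\lambda|\asymp(w+h)^2/w$, and Rouché's theorem places the roots of $\chi_\lambda$ in $|z|<\rho$. The quadratic $\chi_0$ is positive at $b$ and $\rho$ and negative at $1-\beta/2$, so its roots lie there too.

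*Step 4: bounds on $\Phi_\lambda$.* For $\lambda>0$, the identity $E_\lambda=s+2\lambda+\lambda^2/s+F$ gives

$$\operatorname{Re}E_\lambda\ge\lambda-w^2/2-\lambda^2r/w^2,\qquad\operatorname{Im}E_\lambda\ge-\lambda^2/w.$$

Thus $\operatorname{Re}(N\overline{E_\lambda})\ge ch-Cw^2-Cvh^2/w^2-Ch/A$. The first term absorbs the last, and we obtain

$$\Phi_\lambda\ge\frac{(ch-Cw^2)w^2}{(w+h)^4}-\frac{Cv}{h^2}\qquad(\lambda>0).\tag{18}$$

For $\lambda=0$, Step 2 gives

$$\operatorname{Re}(N\overline{E_0})\ge cv\frac{\beta^2+u^2}{(w+\beta)^2}+\frac{c\eta u^2}{(w+Ah^2)^2}-C(w^2+r).\tag{19}$$

If $w^2\ge\sqrt Ah^3$, then $r\le w^2$ and $|E_0|\ge w-2v\ge w/2$. In that range, (18) and (19) give $\Phi_\lambda\ge-C$ for every $\lambda$, including $0$.

*Step 5: three frequency ranges.* If $w^2\ge h/\sqrt A$, the last condition in (7) gives $\mathcal Q\ge(c\sqrt A-C)\|P\|^2>0$.

If $\sqrt Ah^3\le w^2\le h/\sqrt A$, then $hw^2/(w+h)^4\ge\sqrt A/16$. By (18) and $v\kappa_n\le1/A$,

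$$\mathcal Q\ge c\sqrt A\,\big(\|(I-\Pi_0)P\|^2+|P_n|^2\big)-C\|P\|^2.$$

The bracket is at least $c\|P\|^2$, so $\mathcal Q>0$.

Finally, let $w^2\le\sqrt Ah^3$. From $w\le u+w^2/2+r$ we get $w\le2(u+r)$. The first term in (19) is therefore at least $cv$, which absorbs $Cr$. In regime (I), $w^2\le v/\sqrt A$. In regime (II), the second term is at least $c\sqrt Au^2$, and $w^2\le8(v+\sqrt Au^2)/\sqrt A$. In both regimes the right side of (19) is at least $c(v+w^2)$.

Since $|E_0|\le w+2v$, it follows that $\Phi_0\ge c$. Also $\Phi_\lambda\ge-Cv/h^2$ for $\lambda>0$, by (18). Using $Av/h^2\le\min\{1,1/(v\kappa_2)\}$, we conclude that

$$\mathcal Q\ge\frac v{h^2}\Big[cA\Big(\|\Pi_0P\|^2+\sum_{i\ge2}|P_i|^2\Big)-C\|P\|^2\Big].$$

The inner bracket is at least $c\|P\|^2$, so $\mathcal Q>0$. Lemma 4.2 completes the proof. □

We turn to lower bounds. Until Theorem 4.5, fix any tuning that attains $\tau$, and take $\gamma_1=\gamma_2=0$, so that $e=0$. Cycles built from roots of unity are due to [5]; see [12] for multi-frequency cycles of the centralized method. Here we must also reach them from the prescribed initialization.

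**Lemma 4.4.** (Realization)

(a) If a mode has $P_i=(H_i-1)X_i$ with $1<H_i<\kappa_i$ for all $i$, then $|z|\le1-1/\tau$.

(b) There is no finite nonempty family of modes $(z_m,X^m,P^m)$, with each $z_m$ a root of unity and all $\Delta_\lambda(z_m)\neq0$, such that

$$\Psi_i(t):=\sum_m\operatorname{Re}\big[\overline{P_i^m}\,(T(z_m)P^m)_i\,(1-z_m^t)\big]\ge0\quad\text{for all }i\text{ and all }t\in\mathbb Z.\tag{20}$$

*Proof.* For a mode, set $\pi(k)=0$ for $k\le3$ and $\pi(k)=-z^kX/(v\beta z(z-1))$ for $k\ge4$. With $S$ the forward shift, define

$$x=-v\beta S(S-1)\pi,\qquad x+p=(S-b)(S-W)^2\pi,$$
$$g=\mu\beta S(S-W)^2\pi,\qquad y=\mu\beta S(S-1)(S-W)\pi.$$

These sequences satisfy (2)–(4) with gradients $\mu(x+p)$. They all vanish at $k=0$, which agrees with the initialization. For $k\ge4$ we have $(x,p)(k)=z^k(X,P)$. In case (b), suppose such a family exists, and place its modes in mutually orthogonal planes.

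Fix an agent $i$, and add the origin to its data with index $\infty$ and $V_\infty=0$. We first check (14) for indices at least $4$.

- In case (a), take $V_k=\frac12\langle p_i(k),q_i(k)\rangle$. Then $Q_{jk}$ is a fixed positive multiple of $\|x_i(j)-x_i(k)\|^2$.
- In case (b), take $V_k=0$. Then $Q_{jk}=v\beta\Psi_i(j-k)$ for finite indices and $Q_{k\infty}=0$, while $Q_{\infty k}$ is the mean of $v\beta\Psi_i$ over a period.

Set $V_k=0$ for $k\le3$. The $Q_{jk}$ that involve such an index may be negative, but they are bounded below. In case (b) there are finitely many values. In case (a) they are quadratic functions of the later point with positive definite leading part.

We repair these inequalities with one extra coordinate. Run the algorithm on the common scalar objective $\mu Hx^2/2$, with $1<H<2$, starting every agent at $1$. The common iterate $\nu_k$ is a polynomial in $H$ of degree exactly $k$. Choose $H$ outside a countable set so that the $\nu_k$ are distinct and nonzero. They tend to $\nu_\infty=0$, because the tuning attains $\tau$. As in case (a), this run has $Q_{jk}$ equal to a positive multiple of $(\nu_j-\nu_k)^2$. That quantity is bounded away from zero when $j\ne k$ and one index is at most $3$.

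The quantities $Q_{jk}$ add over orthogonal coordinates. Hence, for small $\varepsilon>0$, the combined trajectory $(\nu_k,\varepsilon x_i(k))$ satisfies (14) for every agent. Lemma 4.1 provides functions $\psi_i$. The objectives $f_i=\mu(\psi_i+\frac12\|\cdot\|^2)$ satisfy Assumption 2.2, have $x^*=0$, and generate this trajectory. This contradicts Definition 2.3 in case (b), and in case (a) if $|z|>1-1/\tau$. □

**Corollary 4.1.** (Quadratic Objectives) We have

$$1/v\le C\tau,\qquad1/\beta\le C\tau,\qquad v\kappa_2\le Ch^2\tau,\qquad v\beta\kappa_1\le6n.\tag{21}$$

*Proof.* For $H=\operatorname{diag}(H_i)$ with $1\le H_i\le\kappa_i$, define $\chi$ by

$$\det\big[(z-b)(zI-W)^2+v\beta z(z-1)H\big]=(z-1)\chi(z).$$

In an orthonormal basis beginning with $\mathbf 1_n/\sqrt n$, write $hL=\operatorname{diag}(0,\Lambda)$, and let $H_{00},H_{01},H_{10},H_{11}$ be the blocks of $H$. Put $s=z-1$, $F=v\beta z/(z-b)$ and $\Gamma=(sI+\Lambda)^2+sFH_{11}$. Near $z=1$,

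$$\chi=(z-b)^n\det\Gamma\cdot\big(s+FH_{00}-sF^2H_{01}\Gamma^{-1}H_{10}\big).$$

Thus $\chi(1)\ne0$. By Lemma 4.4(a) and continuity in $H$, all $3n-1$ roots $z_j$ of $\chi$ have modulus at most $1-1/\tau$. Logarithmic differentiation at $1$ gives

$$3n\tau\ge\sum_j\frac1{1-z_j}=1+\frac{n-1}\beta+2\operatorname{tr}\Lambda^{-1}+\frac1{vH_{00}}+v\operatorname{tr}\Big[\Lambda^{-2}\Big(H_{11}-\frac{H_{10}H_{01}}{H_{00}}\Big)\Big].$$

The Schur complement in the last term is positive semidefinite, with trace $2\sum_{i<j}H_iH_j/\sum_iH_i$. Taking $H=I$ proves the first two bounds. Taking $H_1=H_2=\kappa_2$ and all other $H_i=1$ proves the third.

The $3n$ roots of the determinant lie in the closed unit disc, and their sum is $\operatorname{tr}(bI+2W-v\beta H)$. Taking $H_1=\kappa_1$ proves the fourth bound. □

For $z=e^{\jmath\omega}$ with $0<\omega\le2$, write

$$\sigma=|z-1|^2\asymp\omega^2,\qquad\phi=1+\frac\beta{z-1}=1-\frac\beta2-\jmath\,\frac\beta2\cot\frac\omega2.$$

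Then $|\phi|\ge1/2$, and (13) gives

$$\Delta_\lambda=\sigma\phi\Big(1+\frac\lambda{z-1}\Big)^2-v\beta,\tag{22}$$
$$\Delta_\lambda=-\lambda^2\phi\,\big(1+O(\omega/h)\big)\quad\text{if }\lambda>0,\ \omega\le h,\ v\beta\le h\omega.\tag{23}$$

**Corollary 4.2.** (One Frequency) There is $c_0>0$, depending only on $G$, such that:

(i) $v\beta\kappa_n\le C(\beta+v\beta)$;

(ii) $v\beta\kappa_1\le C(h+\beta+v\beta)$;

(iii) $v\beta\kappa_1\le C(\beta+v\beta)$ whenever $\beta+v\beta\le c_0h^3$.

*Proof.* In each case let $\delta$ be the bracket on the right. Let $D$ be a large constant, to be chosen in terms of $G$, and put $c_0=1/(4D^2)$. The $O$-constants below do not depend on $D$.

If $D\delta\ge1$, the claim follows from (21). Otherwise choose an integer $K$ such that $\omega=2\pi/K$ satisfies $D\delta\le\omega^2\le4D\delta$. For $\lambda=0$, and for all $\lambda$ in case (ii), formula (22) gives

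$$\sigma/\Delta_\lambda=1+O(1/D)+\jmath\,O(\omega/D).$$

In case (iii) we have $\omega^2\le h^3/D$, $v\beta\le\omega^2$ and $\phi=1+O(\omega)$. For $\lambda>0$, formula (23) then gives

$$\sigma/\Delta_\lambda=-\sigma\lambda^{-2}\big(1+O(\omega/h)\big)=O(1/D)+\jmath\,O(\omega/D).$$

Take $P=\mathbf 1_n$ in case (i), and $P=\mathbf e_1$ otherwise. For every $i$ with $P_i\ne0$,

$$R_i:=\sigma(TP)_i=c_*-\frac\sigma{v\beta\kappa_i'}+O(1/D)+\jmath\,O(\omega/D),\qquad c_*\in\{1,1/n\}.$$

If the claim failed with $C=32nD$, then $\sigma/(v\beta\kappa_i')\le1/(4n)$. For large $D$ this gives $\operatorname{Re}R_i\ge1/(2n)$ and $|\operatorname{Im}R_i|\le\tan(\omega/2)\operatorname{Re}R_i$. For integer $t$ we have $\tan(\omega/2)\,|\sin\omega t|\le1-\cos\omega t$. Hence this single mode satisfies (20), contrary to Lemma 4.4(b). □

The next obstruction uses two agents and two frequency bands. In the faster band the agents move almost together, and in the slower band they move against each other. The weights are chosen so that the terms of $\Psi_i$ that are linear in $t$ nearly cancel.

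**Corollary 4.3.** (Two Frequency Bands) There is $\theta\in(0,1)$, depending only on $G$, such that the following cannot all hold:

$$v\le h^2,\qquad\tfrac12c_0h^3\le\beta\le\theta^5h^{5/2},\qquad v\kappa_2\ge\theta^{-5}/h.\tag{24}$$

*Proof.* Assume (24) with $\theta$ small. The constants below do not depend on $\theta$. Note that $h\le C\theta^{10}$. Choose integers $K,J_1,J_2$ with

$$\omega_0=\frac{2\pi}K\in[\beta,2\beta],\qquad\omega_1=J_1\omega_0\in[\theta h^{3/2},2\theta h^{3/2}],\qquad\omega_2=J_2\omega_0\in[\theta^2h^2,2\theta^2h^2].$$

Both $J_1$ and $J_2$ are large. Put $\epsilon=\theta^3h^3/\beta$, so that $\theta^{-2}h^{1/2}\le\epsilon\le C\theta^3$. By (24),

$$h,\quad\omega_1,\quad\frac\beta{\omega_1},\quad\frac{\omega_2}h,\quad\frac{\omega_2}{\omega_1},\quad\frac1{J_2},\quad\frac{h^2}{v\beta\kappa_2'}\quad\text{are all }O(\theta^2\epsilon).\tag{25}$$

For $\omega_0\le\omega\le2\omega_1$, formula (23) applies and no $\Delta_\lambda$ vanishes. In this range $|\phi|\asymp1$ and $|\bar\phi-1-\jmath\beta/\omega|\le C\beta$.

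*Step 1: the fast band.* Let $\omega_1\le\omega<2\omega_1$, and take $P=\mathbf e_i$ with $i\in\{1,2\}$. Then

$$R_i:=n\sigma|\phi|^2T_{ii}=\frac{\sigma|\phi|^2}{\sigma\phi-v\beta}-n\sum_{\lambda>0}(\Pi_\lambda)_{ii}\frac{\sigma\bar\phi}{\lambda^2}\big(1+O(\omega/h)\big)-\frac{n\sigma|\phi|^2}{v\beta\kappa_i'}.$$

The first term differs from $\bar\phi$ by $O(v\beta/\sigma)=O(\theta^2\omega_1)$. Since $\bar\phi=1+O(\omega/h)$, the second term has real part $O(h)$ and imaginary part $O(\omega_1^3/h^3)=O(\theta^2\omega_1)$. The third term is real and $O(\theta^2\epsilon)$. As $\beta\le\theta^2\omega_1$, we obtain

$$R_i=1+O(\theta^2\epsilon)+\jmath\Big(\frac\beta\omega+O(\theta^2\omega_1)\Big).\tag{26}$$

*Step 2: the slow band.* Let $\omega_0\le\omega<\omega_2$. The real vector $Z=\sum_{\lambda>0}(h/\lambda)^2\Pi_\lambda(\mathbf e_1-\mathbf e_2)$ does not depend on $h$, and $Z_*=(Z_1-Z_2)/2\asymp1$ is positive. Take

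$$P=\mathbf e_1-\mathbf e_2+n\varsigma\,\mathbf e_1,\qquad\varsigma=\frac{Z_1+Z_2}2\cdot\frac{\Delta_0}{h^2\phi}=O\Big(\frac{\omega^2+v\beta}{h^2}\Big)=O\Big(\frac\omega h\Big).$$

Since $\Pi_0P=\varsigma\mathbf 1_n$, formula (23) gives

$$\sum_\lambda\frac{\Pi_\lambda P}{\Delta_\lambda}=\frac1{h^2\phi}\Big(\frac{Z_1+Z_2}2\mathbf 1_n-Z+O(\omega/h)\Big).$$

Up to $O(\omega/h)$, the first two entries of the bracket are $-Z_*$ and $Z_*$. For $i=1,2$, it follows from (25) that

$$R_i':=-\frac{h^2|\phi|^2}{Z_*}\,\overline{P_i}(TP)_i=1+O(\theta^2\epsilon)+\jmath\Big(\frac\beta\omega+O(\omega_2/h)\Big).\tag{27}$$

*Step 3: the mixture.* Let $\mathbb E_1$ be the uniform average over $\omega=m\omega_0$ with $J_1\le m<2J_1$. Let $\mathbb E_2$ be the average over $\omega=m\omega_0$ with $1\le m<J_2$, with weights $2(J_2-m)/(J_2(J_2-1))$.

Scaling a mode multiplies its contribution to (20) by the square of the scale. We can therefore scale the modes of Steps 1 and 2 so that $\Psi_i=0$ for $i\ge3$ and

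$$\Psi_i(t)=\mathbb E_1\operatorname{Re}\big[R_i(1-e^{\jmath\omega t})\big]-(1-\epsilon)\,\mathbb E_2\operatorname{Re}\big[R_i'(1-e^{\jmath\omega t})\big]\qquad(i=1,2).$$

Here $\operatorname{Re}[R(1-e^{\jmath\omega t})]=(1-\cos\omega t)\operatorname{Re}R+\sin\omega t\operatorname{Im}R$. Since $\Psi_i(0)=0$ and $\Psi_i$ has period $K$, it suffices to prove $\Psi_i(t)\ge0$ for $1\le|t|\le K/2$.

*Step 4: short lags, $1\le|t|\le3/\omega_1$.* In the fast band $\omega|t|<6$, so its cosine terms contribute at least $c\omega_1^2t^2$. In both bands, $(\beta/\omega)\sin\omega t=\beta t+O(\beta\omega_1^2|t|^3)$. Hence

$$\Psi_i(t)\ge c\omega_1^2t^2-C\big(\omega_2^2t^2+\beta\omega_1^2|t|^3\big)-C\big(\epsilon\beta+\theta^2\omega_1^2+\omega_2^2/h\big)|t|.$$

We have $\epsilon\beta\le\theta\omega_1^2$, $\omega_2^2/h\le4\theta^2\omega_1^2$, $\beta|t|\le3\beta/\omega_1$ and $|t|\le t^2$. By (25), $\Psi_i(t)\ge(c-C\theta)\omega_1^2t^2>0$.

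*Step 5: long lags, $3/\omega_1<|t|\le K/2$.* Put $\mathcal K_j=\mathbb E_j\cos\omega t$. The partial sums of $\sum_m\sin(m\vartheta)/m$ are bounded uniformly in $\vartheta$, and the weights of $\mathbb E_2$ decrease from $2/J_2$. Summation by parts therefore gives $\mathbb E_2[(\beta/\omega)\sin\omega t]=O(1/J_2)$. By (25)–(27),

$$\Psi_i(t)=\epsilon+(1-\epsilon)\mathcal K_2-\mathcal K_1+O(\theta^2\epsilon).$$

A geometric sum and the nonnegativity of the Fejér kernel give, respectively,

$$|\mathcal K_1|\le\frac1{J_1\sin(\omega_0|t|/2)}\le\min\Big\{\frac34,\frac\pi{\omega_1|t|}\Big\},\qquad\mathcal K_2\ge-\frac1{J_2-1}.$$

If $|t|\le1/(2\omega_2)$, then $\mathcal K_2\ge7/8$, so $\Psi_i(t)\ge1/8-C\theta^2\epsilon>0$. Otherwise $|\mathcal K_1|\le2\pi\omega_2/\omega_1$, and (25) gives $\Psi_i(t)\ge(1-C\theta^2)\epsilon>0$.

Thus (20) holds, contrary to Lemma 4.4(b). □

**Theorem 4.5.** Under Assumptions 2.1 and 2.2, the optimal time constant of ET-DMGing in the sense of Definition 2.3 satisfies

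$$\tau^*\asymp\kappa_n+\kappa_1^{3/5}+\min\{\kappa_2^{3/4},\ \kappa_1^{2/5}\kappa_2^{3/10}\},\tag{28}$$

with constants depending only on $G$. The tuning of Section 3 attains this order. Moreover, every tuning that attains $\tau$ satisfies

$$\tau\ge c\,(\beta+h^2)\,\kappa_1.\tag{29}$$

*Proof.* By Lemma 4.3, the tuning (9) attains $A^{12}\max\{\kappa_n,\kappa_1^{3/5},\kappa_2^{3/4}\}$, and the tuning (10) attains $A^{13}\tau_0$. In its own case, each value is at most $C(\kappa_n+\kappa_1^{3/5}+\min\{\kappa_2^{3/4},\tau_0\})$. This proves the upper bound.

For the lower bound, let any tuning attain $\tau$. Corollary 4.2(i) and (21) give $\kappa_n\le C(1/v+1)\le C\tau$. Also by (21), $\beta\kappa_1\le C\tau$.

Fix a large constant $C_1$ depending only on $G$. If $\kappa_1\le C_1\tau$, both lower bounds are immediate, so assume $\kappa_1>C_1\tau$. Then (21) gives $v\le C\tau/\kappa_1\le1$. The conclusion of Corollary 4.2(iii) would imply $\kappa_1\le C\tau$, so its hypothesis fails. Corollary 4.2(ii) gives $\kappa_1\le Ch/(v\beta)+C\tau$. Consequently

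$$\beta\ge\tfrac12c_0h^3,\qquad\kappa_1\le\frac{Ch}{v\beta}\le\frac{C\tau h}\beta.\tag{30}$$

Eliminating $\beta$ gives $h^2\kappa_1\le C\tau$, which completes (29). Eliminating $h$ gives $\kappa_1\le C\tau\beta^{-2/3}\le C\tau^{5/3}$.

It remains to obtain the minimum in (28). By (21), $1/h\le C\tau/\sqrt{\kappa_2}$. By Corollary 4.3 and (30), one of the following cases occurs.

- If $v>h^2$, then (21) gives $\kappa_2\le C\tau$.
- If $v\kappa_2<\theta^{-5}/h$, then $\kappa_2\le C\tau/h\le C\tau^2/\sqrt{\kappa_2}$, so $\kappa_2^{3/4}\le C\tau$.
- If $\beta>\theta^5h^{5/2}$, then (30) gives $\kappa_1\le C\tau h^{-3/2}\le C\tau^{5/2}\kappa_2^{-3/4}$, so $\kappa_1^{2/5}\kappa_2^{3/10}\le C\tau$.

In each case the minimum in (28) is at most $C\tau$. □

## 5. EXAMPLES

Fix a connected graph. Let $m$ agents have $\kappa_i=\kappa$ and the others $\kappa_i=2$. Table 1 lists the orders given by Theorem 4.5 and Section 3 as $\kappa\to\infty$.

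| Ill-conditioned agents | $\tau^*$ | $h$ | $\beta$ | $\alpha\mu$ |
|---|---|---|---|---|
| $m=1$ | $\kappa^{3/5}$ | $\kappa^{-1/5}$ | $\kappa^{-3/5}$ | $\kappa^{-3/5}$ |
| $2\le m<n$ | $\kappa^{7/10}$ | $\kappa^{-1/5}$ | $\kappa^{-1/2}$ | $\kappa^{-7/10}$ |
| $m=n$ | $\kappa$ | $\kappa^{-1/3}$ | $\kappa^{-1}$ | $\kappa^{-1}$ |

Tab. 1. Optimal time constants and tunings that attain them.

In every row, the guarantee of [17] is at least of order $\kappa$. By (29), so is the time constant of every tuning in which $\beta$ or $h$ stays bounded away from zero. The improvement in the first two rows therefore requires both long momentum memory and slow mixing.

The average in (1) ranges over all $\mu$-strongly convex functions with smoothness constant $\frac1n\sum_il_i$. By [5], the centralized heavy-ball method with constant parameters has worst-case time constant at least of order $\kappa/n$ on this class. For $m<n$, ET-DMGing is thus faster than its own centralized counterpart by an unbounded factor.

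For the transition between the first two rows, take $n\ge3$, $\kappa_1=\kappa$, $\kappa_2=\kappa^s$ with $0<s\le1$, and $\kappa_n=2$. The exponent of $\kappa$ in $\tau^*$ is

$$\frac35\ \ \Big(s\le\frac45\Big),\qquad\frac{3s}4\ \ \Big(\frac45\le s\le\frac89\Big),\qquad\frac25+\frac{3s}{10}\ \ \Big(s\ge\frac89\Big).$$

## 6. CONCLUSION

For ET-DMGing with common constant parameters and small triggering thresholds, this paper determines the optimal worst-case time constant on every connected undirected graph, up to graph-dependent factors. Only the two largest local condition numbers and the smallest one matter. The time constant is $o(\kappa_1)$ exactly when $\kappa_n=o(\kappa_1)$, and it is always at least of order $\kappa_1^{3/5}$.

The constants have not been optimized, and the admissible thresholds depend on $\mu$ and the $l_i$. We claim no saving in broadcasts beyond the saving in iterations. The two-band orbit uses a dimension that grows with the condition numbers. The dependence on the graph, the optimal order in fixed dimension, and the effect of large thresholds are not settled here.
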